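\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmq}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LOT}{\mathrm{LOT}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eqdef}{\triangleq}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\title{How Low Can the Rank of the Cost Be\\ in Low-Rank Optimal Transport?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank optimal transport solvers search among $n\times m$ couplings of nonnegative rank at most $r$. Their iterations take linear time once the cost matrix has been replaced by a surrogate of small rank $d$. We ask how large $d$ must be, in the worst case, if the surrogate is to reproduce the cost of every such coupling to accuracy $\delta$. For large $r$ and small $\delta$, with errors measured against the root mean square of the cost, the answer is $\Theta(r\log^2 r/\delta^2)$. For metric costs, we show that the same rank gives \emph{relative} error $\delta$, that a randomized algorithm finds the factors in $(n+m)\,\mathrm{poly}(r/\delta)$ operations, and that this rank is optimal up to a factor $O(\log\log r)$. The best approximation in Frobenius norm, which current solvers aim for, needs rank $\Theta(r^2/\delta^2)$ in both settings. Our lower bounds for general surrogates use explicit costs assembled from Hadamard matrices of many different sizes.
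\end{abstract}

\section{Introduction}

Restricting couplings to have a small nonnegative rank is now a standard way to regularize optimal transport (OT) and to scale it up. The idea is due to Forrow et al.~\cite{forrow} for the squared Euclidean cost. Scetbon, Cuturi and Peyr\'e~\cite{scp} extended it to arbitrary costs, with a mirror descent scheme that acts on the factors of the coupling.

\textbf{Two ranks.} The linear complexity obtained in~\cite{scp} rests on two factorizations. The coupling has nonnegative rank $r$, and the cost is assumed to be a product $AB^T$ of rank $d$. A gradient then takes $O((n+m)dr)$ operations. The user chooses $r$, but most costs have full rank and must be approximated. This raises a question that~\cite{scp} does not address: given $r$, how small can $d$ be before the transport problem is altered?

\textbf{Low-Rank Cost Factorization.} For metric costs,~\cite{scp} uses the sampling algorithms of~\cite{bw,ivww}, and later solvers have kept this choice~\cite{halmos}. These algorithms compete with the truncated singular value decomposition (SVD) in Frobenius norm. That norm weighs all pairs of points, whereas a coupling of rank $r$ can put its mass on a fraction $1/r$ of them. It is therefore not clear that the SVD is the right target.

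\textbf{Our Contributions.} We require the surrogate to give nearly the right cost to every feasible coupling. For $r$ above and $\delta$ below absolute constants, we obtain the following worst-case ranks. None depends on $n$ or $m$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c}
 & any cost, error $\delta\times$ root mean square & metric cost, relative error $\delta$\\ \hline
truncated SVD & $\Theta(r^2/\delta^2)$ & $\Theta(r^2/\delta^2)$\\
sufficient & $O(r\log^2 r/\delta^2)$ & $O(r\log^2 r/\delta^2)$\\
necessary & $\Omega(r\log^2 r/\delta^2)$ & $\Omega\big(r\log^2 r/(\delta^2\log\log r)\big)$
\end{tabular}
\end{center}
The factorization step of~\cite{scp} can thus be improved by a factor of order $r/\log^2 r$. The last row shows that this is the limit, up to a constant in general and up to $O(\log\log r)$ for metrics.

\textbf{Differences with previous work.} Work on low-rank OT has studied the error caused by the rank of the coupling~\cite{sc}, other parameterizations and optimizers~\cite{halmos,jm}, and constant-factor reductions to clustering~\cite{shr}. We know of no earlier bounds on the rank that the cost needs as a function of $r$. The closest results come from elsewhere. For $r=2$ our error is essentially the cut norm, for which the weak regularity lemma of Frieze and Kannan gives rank $O(1/\delta^2)$~\cite{fk}; see~\cite{cf} for lower bounds on its partition form. For general $r$, the spectral version of that argument gives $r^2/\delta^2$. For Euclidean $k$-means, random projections are known to need far fewer dimensions than the SVD when $k$ is large~\cite{cohen,mmr}, but those results use Euclidean geometry, which we do not assume. Finally, random projection of a factorization is a classical way to approximate a matrix entrywise~\cite{ls}. The resulting rank depends on the size of the matrix and on its factorization norm, and both are unbounded here.

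\section{Low-Rank Optimal Transport with a Surrogate Cost}

\textbf{Notation.} Let $a,b$ be positive probability vectors on sets $X,Y$ of sizes $n,m$. We write $\int f$ and $\|f\|_2$ for the mean and the $L^2$ norm of a function with respect to the weights on its domain, and $|\cdot|$ for the Euclidean norm. For matrices we set
\[
\langle M,P\rangle\eqdef\sum_{x,y}M(x,y)P(x,y),\qquad
(M,T)\eqdef\sum_{x,y}a_xb_yM(x,y)T(x,y),\qquad \|M\|_2^2\eqdef(M,M).
\]
The singular values $\sigma_i(M)$ and the norm $\|M\|_{\op}$ are those of the integral operator from $L^2(b)$ to $L^2(a)$, so that $\sum_i\sigma_i^2=\|M\|_2^2$. A truncated SVD $M_d$ is a best approximation of rank $d$ for $\|\cdot\|_2$. With uniform weights it is the usual one. The letter $K$ denotes positive absolute constants that may change from line to line, and $r_0,\delta_0$ are positive absolute constants.

\textbf{Factored couplings.} Let $\Pi_{a,b}(r)$ be the set of couplings of $a$ and $b$ with nonnegative rank at most $r$, and let $\LOT_r(C)\eqdef\min_{P\in\Pi_{a,b}(r)}\langle C,P\rangle$. These couplings are the products $Q\operatorname{diag}(1/g)R^T$ of~\cite{scp}. Writing the columns of $Q$ and $R$ as $a\odot f_k$ and $b\odot h_k$, we have
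\begin{equation}\label{eq:factors}
\langle M,P\rangle=\sum_{k=1}^r\frac{(M,f_k\otimes h_k)}{g_k},\qquad
f_k,h_k\ge0,\quad \sum_kf_k=1,\quad\sum_kh_k=1,\quad \int f_k=\int h_k=g_k>0 .
\end{equation}
Since $\|f_k\|_2^2$ and $\|h_k\|_2^2$ are at most $g_k$,
\begin{equation}\label{eq:op}
\|M\|_{(r)}\eqdef\max_{P\in\Pi_{a,b}(r)}|\langle M,P\rangle|\le r\|M\|_{\op}.
\end{equation}

\textbf{Surrogates.} The cost is factorized before the solver runs. The problem is not convex, so one does not know at that stage which coupling will be returned. This suggests asking for a uniform guarantee.

\begin{defn}
Fix $a,b,r$ and a cost $C$. A matrix $\widetilde C$ is \emph{$\delta$-accurate} if $\|C-\widetilde C\|_{(r)}\le\delta\|C\|_2$. When $C\geq0$, it is \emph{$\delta$-faithful} if $|\langle C-\widetilde C,P\rangle|\le\delta\langle C,P\rangle$ for all $P\in\Pi_{a,b}(r)$.
\end{defn}

We call $C$ a \emph{distance matrix} if $X$ and $Y$ lie in a metric space with metric $c$, and $C(x,y)=c(x,y)$. Every matrix with entries in $[1,3]$ is a distance matrix: put distinct points of the same side at distance $2$.

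\section{The Rank of the Surrogate}

We first analyze the truncated SVD, then improve on it, and then show how little room is left. All proofs are in the supplementary material.

\subsection{The Truncated SVD Needs Quadratic Rank}

Inequality~\eqref{eq:op} suggests keeping all singular values above $\delta/r$. There can be $r^2/\delta^2$ of them, and the SVD cannot stop much earlier.

\begin{prop}\label{prop:svd}
(i) If $d\ge2r+9r^2/\delta^2$, then $C_d$ is $\delta$-accurate for every cost $C$, and $\delta$-faithful for every distance matrix $C$.

(ii) Let $r\ge r_0$ and $0<\delta\le1/32$. There are distance matrices $C^{(z)}$, $z\in\mathbb{Z}_r$, with uniform marginals, that have the same truncated SVDs for each $d\le r^2/(K\delta^2)$. These truncations are neither $\delta$-accurate nor $\delta$-faithful. Moreover, every $P\in\Pi_{a,b}(r)$ satisfies
\[
\frac1r\sum_z\langle C^{(z)},P\rangle\ge(1+3\delta)\max_z\LOT_r(C^{(z)}).
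\]
\end{prop}

By the last inequality, any solver that sees only the truncated cost loses a factor $1+3\delta$ on one of these instances, whatever its running time.

\subsection{Sketching the Spectrum}

A small singular value may be too important to delete and yet not deserve a dimension of its own. Assume $\|C\|_2=1$. We keep the singular values above roughly $\delta/\sqrt r$, and delete those below $\delta/r$. The others fall into about $\frac12\log_2r$ dyadic levels. We compress each level with its own Gaussian matrix, to a dimension proportional to its share of $\|C\|_2^2$.

\begin{prop}\label{prop:upper}
Let $r\ge2$ and $0<\delta\le1$. For all marginals and every cost $C$, there is a $\delta$-accurate matrix of rank at most $Kr\log^2r/\delta^2$.
\end{prop}

\paragraph{Distance matrices in linear time.} In general $\|C\|_2$ can be much larger than $\LOT_r(C)$. A distance matrix, however, is within $3\LOT_r(C)$ of a matrix of rank $2r$ in the norm $\|\cdot\|_2$ (Lemma~\ref{lem:metric}). This turns additive errors into relative ones.

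\begin{prop}\label{prop:metric}
Let $r\ge2$ and $0<\delta\le1$. Let $C$ be a distance matrix whose metric can be evaluated on all pairs of points of $X\cup Y$. For any marginals, a randomized algorithm using $(n+m)\,\mathrm{poly}(r/\delta)$ evaluations and arithmetic operations returns matrices $A,B$ with at most $Kr\log^2r/\delta^2$ columns such that, with probability at least $0.9$,
\[
\|C-AB^T\|_{(r)}\le\delta\,\LOT_r(C).
\]
On this event $AB^T$ is $\delta$-faithful.
\end{prop}

\paragraph{Computational Cost.} We work in exact arithmetic and count the SVD of a $t\times t$ matrix as $\mathrm{poly}(t)$ operations. The polynomial in Proposition~\ref{prop:metric} is large, and we have not optimized it. It is paid once. Each gradient of the scheme of~\cite{scp} then takes $O((n+m)r^2\log^2r/\delta^2)$ operations, against $O((n+m)r^3/\delta^2)$ with Proposition~\ref{prop:svd}(i).

\begin{rmq}
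The entropic penalty and the constraint $g\ge\alpha$ of~\cite{scp} do not involve the cost. The corresponding objectives therefore also move by at most $\delta\,\LOT_r(C)$ at every feasible point.
\end{rmq}

\subsection{Lower Bounds for Every Factorization}

In the proof of Proposition~\ref{prop:upper}, one logarithm comes from the choice that each point has among $r$ components. The other is the number of levels. Our main result shows that both are necessary.

\begin{prop}\label{prop:lower}
Let $r\ge r_0$ and $0<\delta\le\delta_0$.

(i) There are marginals and a cost for which every $\delta$-accurate matrix has rank at least
\[
\frac{r\log^2r}{K\delta^2}.
\]

(ii) There are marginals and a distance matrix with entries in $\{1,3\}$ for which every $\delta$-faithful matrix has rank at least
\[
\frac{r\log^2r}{K\delta^2\log\log r}.
\]
\end{prop}

\paragraph{The hard instances.} Let $H_1,\dots,H_L$ be Walsh--Hadamard matrices indexed by sets $X_1,\dots,X_L$. Their sizes grow geometrically between $r^{5/4}/\delta^2$ and $r^{7/4}/\delta^2$. Let $X$ be the disjoint union of the $X_j$, each carrying mass $1/L$ spread uniformly.
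\begin{itemize}
\item For (i), take $Y=X$, $b=a$, and $C$ block diagonal with blocks $H_j$.
\item For (ii), take $Y=X_1\times\dots\times X_L$ with uniform weights, and $C(x,y)=2+H_j(x,y_j)$ for $x\in X_j$.
\end{itemize}

\paragraph{Outline of the argument.} Low-rank couplings detect Hadamard structure, so a surrogate must correlate with most of the $H_j$. At low rank this forces a large error in Frobenius norm. The main step is an inequality, with a gain of $\sqrt{\log r}$, that turns such an error into a coupling whose cost is wrong (Lemma~\ref{lem:plant}). It leads to rank $r\log r/\delta^2$ for a single level. Levels of very different sizes cannot use the same dimensions, because this would create errors between them that the same inequality detects. Their ranks therefore add up.

\begin{rmq}
Proposition~\ref{prop:lower} puts no condition on the signs or magnitudes of the factors, or on how they are computed. It concerns uniform approximation by a matrix of low rank, and is not a lower bound on the running time of all solvers. Special costs can need much less: the squared Euclidean cost on $\mathbb{R}^p$ has rank at most $p+2$.
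\end{rmq}

\paragraph{Conclusion} To reproduce the cost of all couplings of nonnegative rank $r$, a surrogate needs, in the worst case, a rank that is nearly linear in $r$. The truncated SVD needs a quadratic one. We have determined the order exactly for errors measured against $\|C\|_2$. For metrics with relative error, a factor $\log\log r$ remains open.

\appendix
\section*{Supplementary material}

Sec.~\ref{sec:tests} develops the tools for the lower bounds, and Sec.~\ref{sec:tools} those for the upper bounds. The four propositions are proved in Sec.~\ref{sec:proofs}.

\section{Testing a Matrix with Low-Rank Couplings}\label{sec:tests}

It is convenient to allow signs and unused mass in the factors~\eqref{eq:factors}. A \emph{$q$-test} is a matrix
\[
T=q\sum_{k=1}^qf_k\otimes h_k\quad\text{with}\quad
\sum_k|f_k|\le1,\quad\sum_k|h_k|\le1,\quad\int|f_k|\le\frac1q,\quad\int|h_k|\le\frac1q .
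\]
Transposing a test, or multiplying it by the indicator of a rectangle, gives a test. The tensor product of a $q$-test and a $q'$-test is a $qq'$-test. A $q$-test is also a $qq'$-test: divide all its factors by $q'$ and repeat them $q'$ times. We call $M$ \emph{centered} if all its rows and columns have mean zero.

\begin{lem}\label{lem:test}
If $M$ is centered and $T$ is a $q$-test with $q<r$, then $|(M,T)|\le12\|M\|_{(r)}$.
\end{lem}

\begin{proof}
By splitting the factors into positive and negative parts, it suffices to prove the bound $3\|M\|_{(r)}$ for nonnegative factors. Put $f'_k=\frac12(f_k+\frac1q-\int f_k)$ and $f'_0=1-\sum_{k\geq1}f'_k$, and define $h'_k$ likewise. These are the factors of a coupling $P\in\Pi_{a,b}(r)$ with weights $g_0=\frac12$ and $g_k=\frac1{2q}$. Let $f=\sum_kf_k$ and $h=\sum_kh_k$. As $M$ is centered,
\[
2\langle M,P\rangle=(M,T)+(M,f\otimes h).
\]
The factors $\frac12(1\pm(f-\int f))$ and $\frac12(1\pm(h-\int h))$ define $P'\in\Pi_{a,b}(2)$ with $\langle M,P'\rangle=(M,f\otimes h)$. Hence $(M,T)=2\langle M,P\rangle-\langle M,P'\rangle$.
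\end{proof}

In the rest of this section all weights are uniform. Let $H(x,y)=(-1)^{x_1y_1+x_2y_2}$ for $x,y\in\mathbb{F}_2^2$. The Walsh--Hadamard matrix of size $4^t$ is $H^{\otimes t}$.

\begin{lem}\label{lem:had}
If $q$ is a power of two, then $H^{\otimes t}/\max(1,2^t/q)$ is a convex combination of $q$-tests.
\end{lem}

\begin{proof}
For $z\in\mathbb{F}_2$, the matrix $2H(x,y)\one\{x_1+y_2=z\}$ is a $2$-test, with factors
\[
f_k(x)=\one\{x_1=k\}(-1)^{x_2(k+z)},\qquad h_k(y)=\one\{y_2=k+z\}(-1)^{ky_1},\qquad k\in\mathbb{F}_2 .
\]
The average of these two tests is $H$. Also, $H/2$ is the average over $w\in\mathbb{F}_2^2$ of the $1$-tests
\[
(-1)^{x_1x_2+w\cdot x}\,(-1)^{(y_1+w_1)(y_2+w_2)} .
\]
Use the first representation in $\min(t,\log_2q)$ tensor factors, and the second in the others.
\end{proof}

Fix $q$, and let $N(M)$ be the maximum of $(M,T)$ over $q$-tests. For $\Lambda\ge1$, call a \emph{random} $q$-test \emph{$\Lambda$-thin} if
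\[
\int|h_k|\le\frac1{q\Lambda}\ \text{ always, for every }k,\qquad
\Prob\big(\exists k:\ h_k(y)\neq0\big)\le\frac1{2\Lambda}\ \text{ for every }y .
\]
Let $N_\Lambda(M)$ be the supremum of $\Lambda\,\E(M,T)$ over such tests. Both $N_1(M)$ and $N_1(M^T)$ are at most $N(M)$.

The next lemma says that a matrix that is small against tests is small in $L^2$, once a few rows and columns are removed. It is an analogue, with $q$ components, of Littlewood's mixed-norm inequality~\cite{littlewood}. The proof biases each column factor towards a random row, and then assigns rows by their posterior probability, in the spirit of the likelihood encoder~\cite{song}. This keeps the components balanced even when the rows are strongly correlated.

\begin{lem}\label{lem:plant}
Let $q$ exceed a large absolute constant, let $1\le\Lambda\le q^{1/4}$, and let $M$ be a real matrix with $m$ columns. Assume that $\theta\eqdef(q\Lambda\log q/m)^{1/2}\le1$. Then there are functions $\alpha\geq0$ on the rows and $\beta\geq0$ on the columns, with $\int\alpha+\int\beta\le KN_\Lambda(M)$, such that
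\[
\|M\one_{R\times S}\|_2\le2t/\theta\qquad\text{whenever }\alpha\le t\text{ on }R\text{ and }\beta\le t\text{ on }S .
\]
\end{lem}

\begin{proof}
\emph{Step 1: duality.} Write $|M|$ for the entrywise absolute value. We shall prove that $(|M|,W)\le KN_\Lambda(M)$ for every matrix $W\ge0$ such that
\begin{equation}\label{eq:W}
\|W(x,\cdot)\|_2\le\theta\ \text{ for all }x,\qquad\int W(\cdot,y)\le1\ \text{ for all }y .
\end{equation}
To see that this suffices, introduce Lagrange multipliers for the column constraints, which $W=0$ satisfies strictly. This gives $\beta\ge0$ such that
\[
\max_W\,(|M|,W)=\int\beta+\int\alpha,\qquad\alpha(x)\eqdef\theta\,\big\|(|M(x,\cdot)|-\beta)_+\big\|_2 .
\]
For $R,S$ as in the statement, each row of $M\one_{R\times S}$ has norm at most $t/\theta+t\le2t/\theta$.

Now fix $W$ as in~\eqref{eq:W}. Its entries satisfy $1+W\le1+\theta\sqrt m\le q^{3/4}$.

\emph{Step 2: a planted process.} Let $\epsilon=1/50$ and $\lambda=\epsilon/(q\Lambda)$, and let $s(x,y)\in\{\pm1\}$ be the sign of $M(x,y)$, chosen arbitrarily at zeros. A \emph{point} is a pair $(y,s)$ of a column and a sign. Under $\Prob_0$, a configuration $\omega$ contains each point with an independent Poisson multiplicity of mean $\lambda/2$. We call these the \emph{background} points. Under $\Prob_x$ we add, independently for each $y$, a Poisson number with mean $\lambda W(x,y)/2$ of \emph{planted} copies of $(y,s(x,y))$. The likelihood ratio is
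\[
\ell_x(\omega)=\frac{d\Prob_x}{d\Prob_0}(\omega)=\prod_ye^{-\lambda W(x,y)/2}\,(1+W(x,y))^{\omega(y,s(x,y))}.
\]
The Poisson generating function gives
\[
\E_0\ell_x^2=\exp\Big(\frac\lambda2\sum_yW(x,y)^2\Big)\le q^{\epsilon/2},\qquad
\E_0\ell_x^{-1}=\exp\Big(\frac\lambda2\sum_y\frac{W(x,y)^2}{1+W(x,y)}\Big)\le q^{\epsilon/2}.
\]
Let $\bar\ell$ be the average of $\ell_x$ over the rows, and let $\pi_x=\ell_x/\bar\ell$. By convexity, $\E_0\bar\ell^{-1}\le q^{\epsilon/2}$. Markov's inequality and Cauchy--Schwarz then give, for every $x$,
\begin{equation}\label{eq:lik}
\Prob_x(\ell_x>q^{1/8})\le q^{\epsilon/2-1/8},\qquad
\Prob_x(\bar\ell<q^{-1/8})\le\big(\E_0\ell_x^2\cdot\Prob_0(\bar\ell<q^{-1/8})\big)^{1/2}\le q^{\epsilon/2-1/16}.
\end{equation}

\emph{Step 3: the test.} Draw $q$ independent pairs $(x_k,\omega_k)$, with $x_k$ uniform and $\omega_k\sim\Prob_{x_k}$. Say that a point of $\omega_k$ is \emph{retained} if it is the only point of $\omega_1+\dots+\omega_q$ in its column, and $\omega_k$ has at most $m/(q\Lambda)$ points. Both counts include multiplicity. Set $h_k(y)=s$ if $(y,s)$ is a retained point of $\omega_k$, and $h_k(y)=0$ if column $y$ has no such point. Let $\mathcal G_x$ be the event $\sum_k\pi_x(\omega_k)\le q/\epsilon$, and put
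\[
S_k(x)=\int M(x,\cdot)h_k,\qquad
f_k(x)=\frac\epsilon q\,\pi_x(\omega_k)\,\one_{\mathcal G_x}\operatorname{sign}S_k(x).
\]
This is a $q$-test $T$, because the $h_k$ have disjoint supports and $\pi_x$ has mean $1$ over $x$. It is $\Lambda$-thin, because by~\eqref{eq:W} a column receives at most $\frac32q\lambda\le\frac1{2\Lambda}$ points in expectation.

Given all the configurations, $x_1$ has density $x\mapsto\pi_x(\omega_1)$. By symmetry in $k$,
\begin{equation}\label{eq:value}
\Lambda\,\E(M,T)=\epsilon\Lambda q\;\E\big[\,|S_1(x_1)|\,\one_{\mathcal G_{x_1}}\big].
\end{equation}

\emph{Step 4: its value.} Condition on $x_1=x$. Then $mS_1(x)$ is the sum of $|M(x,y)|$ over the retained planted points of $\omega_1$, plus a sum $Z$ over its retained background points. Thus
\[
m|S_1(x)|\one_{\mathcal G_x}\ \ge\sum_{\text{planted points }(y,s)\text{ of }\omega_1}|M(x,y)|\;\one\{\text{the point is retained},\ Z\ge0,\ \mathcal G_x\}.
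\]
A Poisson variable $\nu$ satisfies $\E[\nu F(\nu)]=\E[\nu]\,\E[F(\nu+1)]$. The right side therefore has mean $\frac\lambda2\sum_yW(x,y)|M(x,y)|\,p_{xy}$. Here $p_{xy}$ is the probability that, after one extra planted point is added to $\omega_1$ in column $y$, this point is retained, $Z\geq0$, and $\mathcal G_x$ holds. We bound each way in which this can fail.
\begin{itemize}
\item Retention depends only on the columns of the points. Given these columns, the background signs are independent and uniform. So $Z<0$ has probability at most $\frac12$.
\item The expected number of other points in column $y$ is at most $\lambda q^{3/4}+\frac32q\lambda\le3\epsilon$.
\item Without the extra point, $\omega_1$ has at most $\frac32\lambda m$ points in expectation. Since $m/(q\Lambda)\ge\log q\ge2$, the size limit is violated with probability at most $3\epsilon$.
\item The extra point multiplies $\ell_x$ by at most $q^{3/4}$ and does not decrease $\bar\ell$. By~\eqref{eq:lik}, $\pi_x(\omega_1)>q$ has probability at most $2q^{\epsilon/2-1/16}$. For $k\ge2$ we have $\E\pi_x(\omega_k)=\E_0\ell_x=1$, so $\sum_{k\ge2}\pi_x(\omega_k)>q/\epsilon-q$ has probability at most $2\epsilon$.
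\end{itemize}
Hence $p_{xy}\ge\frac12-8\epsilon-2q^{\epsilon/2-1/16}\ge\frac14$ for large $q$. Averaging over $x$ in~\eqref{eq:value} gives
\[
N_\Lambda(M)\ge\epsilon\Lambda q\cdot\frac\lambda8\,(|M|,W)=\frac{\epsilon^2}8\,(|M|,W).\qedhere
\]
\end{proof}

\section{Gaussian Sketches and Distance Matrices}\label{sec:tools}

We use the following deviation inequality~\cite[Theorem~1.4]{lmpv}, whose Gaussian case goes back to~\cite{schechtman}. Let $G$ have $p$ rows and independent $\mathcal N(0,1/p)$ entries, let $\gamma$ be a standard Gaussian vector, and let $\mathcal T$ be a bounded set. For $u\ge0$, with probability at least $1-e^{-u^2}$,
\begin{equation}\label{eq:dev}
\sup_{z\in\mathcal T}\big||Gz|-|z|\big|\le\frac K{\sqrt p}\Big(\E\sup_{z\in\mathcal T}\gamma\cdot z+u\sup_{z\in\mathcal T}|z|\Big).
\end{equation}

\begin{lem}\label{lem:sketch}
Let $Z$ be a vector-valued function on a finite probability space, let $V=\int|Z|^2$, and let $r\ge2$. For nonzero $f$ with values in $[0,1]$, put $z_f=(\int fZ)/(\int f)^{1/2}$. With probability at least $1-1/(1000r)$, all such $f$ satisfy
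\[
\big(|Gz_f|-|z_f|\big)^2\le\frac{K\log r}p\Big(\int f|Z|^2+\frac Vr\Big).
\]
\end{lem}

\begin{proof}
For $v=2^{-i}V$ with $0\le i\le\lceil\log_2r\rceil$, let $\mathcal T_v=\{0\}\cup\{z_f:\int f|Z|^2\le v\}$. Take $t=2\log(2r)$. If $\int f|Z|^2\le v$, Cauchy--Schwarz gives $|z_f|^2\le v$ and
\[
(\gamma\cdot z_f)^2\le\int f\,(\gamma\cdot Z)^2\le tv+\int\big((\gamma\cdot Z)^2-t|Z|^2\big)_+ .
\]
The last term does not depend on $f$, and its mean is at most $2e^{-t/2}V=V/r\le2v$. So $\E\sup_{\mathcal T_v}\gamma\cdot z\le K\sqrt{v\log r}$. Apply~\eqref{eq:dev} to each $\mathcal T_v$ with $u=K\sqrt{\log r}$, and take a union bound. For a given $f$, the smallest admissible $v$ is at most $2\int f|Z|^2+V/r$.
\end{proof}

Now let $C$ be a distance matrix and let $S\subset X\cup Y$ be nonempty. Write $\hat z$ for a point of $S$ nearest to $z$, and set
\[
\rho(z)=c(z,\hat z),\qquad \mathrm{cost}(S)=\int_X\rho+\int_Y\rho,\qquad
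C^S(x,y)=c(x,\hat y)+c(\hat x,y)-c(\hat x,\hat y).
\]

\begin{lem}\label{lem:metric}
We have $\rk C^S\le2|S|$ and $(C-C^S)(x,y)^2\le4\rho(x)\rho(y)$, so that $\|C-C^S\|_2\le\mathrm{cost}(S)$. Some set $S^*$ of at most $r$ points has $\mathrm{cost}(S^*)\le3\LOT_r(C)$.
\end{lem}

\begin{proof}
The first term of $C^S$ has at most $|S|$ distinct columns, and the rest has at most $|S|$ distinct rows. Pairing the four terms of $C-C^S$ in two ways bounds its absolute value by $2\rho(x)$ and by $2\rho(y)$. Hence $\|C-C^S\|_2^2\le4\int_X\rho\int_Y\rho\le\mathrm{cost}(S)^2$.

For the last claim we route each component through a hub, as in~\cite{forrow}. Write an optimal coupling as $\sum_kg_k\,\mu_k\otimes\nu_k$, and draw a center $z_k\sim\mu_k$ for each $k$. For independent $x\sim\mu_k$ and $y\sim\nu_k$,
\[
\E[c(x,z_k)+c(y,z_k)]\le\E[c(x,y)+2c(z_k,y)]=3\,\E\,c(x,y).
\]
Summing with weights $g_k$ shows that the centers have expected cost at most $3\LOT_r(C)$.
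\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:svd}}

\begin{proof}
(i) For any cost, $\sigma_{d+1}(C)\le\|C\|_2/\sqrt d$. For a distance matrix, Lemma~\ref{lem:metric} gives
\[
\sigma_{d+1}(C)\le\sigma_{d+1-2r}(C-C^{S^*})\le3\LOT_r(C)/\sqrt{d-2r}.
\]
Both claims follow from~\eqref{eq:op}.

(ii) Let $p=\lfloor r^2/(2100\delta^2)\rfloor$. There is a $p\times p$ sign matrix $\Xi$ such that, with uniform weights,
\begin{itemize}
\item[(a)] $\sum_i\sigma_i(\Xi)^4\le4/p$;
\item[(b)] for each $k$, every $k\times k$ submatrix has mean at most $4\sqrt{\log(ep/k)/k}$ in absolute value.
\end{itemize}
Indeed, for independent uniform signs, the sum in (a) has mean $(2p^3-p^2)/p^4$, so (a) holds with probability at least $\frac12$. By Hoeffding's inequality, (b) fails with probability at most $\sum_k2(ep/k)^{2k-8k}<0.01$.

We claim that $\|\Xi\|_{(r)}\le2\delta$. In a coupling, the components of weight less than $\delta/r$ contribute at most $\delta$ in total. A component of weight $g\geq\delta/r$ has $gp\ge1$. Its two normalized factors have entries at most $1/(gp)$, so they are mixtures of uniform distributions on sets of size $\lfloor gp\rfloor\ge gp/2$. By (b) and Cauchy--Schwarz, these components contribute at most
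\[
4\sum_k\sqrt{2g_k\log(2e/g_k)/p}\le4\sqrt{2r\log(2er)/p}\le\delta
\]
for $r\ge r_0$. This proves the claim.

Let $X=Y=\mathbb{Z}_r\times\{1,\dots,p\}$, with points $(x_0,x')$ and $(y_0,y')$, and set
\[
C^{(z)}=A-16\delta\big(\one\{y_0=x_0+z\}-1/r\big),\qquad A=2+\tfrac12\Xi(x',y').
\]
The entries of $C^{(z)}$ lie in $[1,3]$. The nonzero singular values of $C^{(z)}-A$ equal $16\delta/r$. The corresponding singular vectors are mean-zero functions of $x_0$ and $y_0$, so they are orthogonal to those of $A$.

The singular values of $\Xi$ with $\sigma_i^2\ge1/(2p)$ carry at least half of $\sum_i\sigma_i^2=1$. By (a) and Cauchy--Schwarz, there are at least $p/16$ of them. For $d+1\le p/16$ we get
\[
\sigma_d(A)\ge\tfrac12\sigma_{d+1}(\Xi)\ge(8p)^{-1/2}>16\delta/r .
\]
The truncated SVDs of rank $d$ of $C^{(z)}$ are therefore those of $A$, and they depend only on $(x',y')$.

Let $P_z\in\Pi_{a,b}(r)$ be uniform on $\{y_0=x_0+z\}$. These truncations give the same value to $P_z$ and to $ab^T$, whose true costs differ by at least $8\delta$. An accurate or faithful matrix errs by at most $3\delta$ on each, so the truncations are neither. Finally, $\langle C^{(z)},P_z\rangle\le2-7\delta$, whereas $\frac1r\sum_z\langle C^{(z)},P\rangle=\langle A,P\rangle\ge2-\delta\ge(1+3\delta)(2-7\delta)$ for all $P\in\Pi_{a,b}(r)$.
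\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{sec:upper}

\begin{proof}
Assume $\|C\|_2=1$, and let $C=\sum_i\sigma_i\,\phi_i\otimes\psi_i$ be an SVD. We obtain error $2\delta$, which suffices after halving $\delta$.

\emph{Construction.} Let $L=\lceil\frac12\log_2r\rceil$ and $s_j=2^j\delta/r$. Keep the terms with $\sigma_i>s_L$, of which there are at most $r/\delta^2$. Delete those with $\sigma_i\le s_0$, which costs at most $\delta$ by~\eqref{eq:op}. For each nonempty level $I_j=\{i:s_{j-1}<\sigma_i\le s_j\}$, $1\le j\le L$, put
\[
\Phi_j=(\sqrt{\sigma_i}\,\phi_i)_{i\in I_j},\qquad\Psi_j=(\sqrt{\sigma_i}\,\psi_i)_{i\in I_j},\qquad
V_j=\sum_{i\in I_j}\sigma_i,\qquad p_j=\lceil\Delta s_jV_j\rceil,
\]
where $\Delta$ is chosen below. Replace $\Phi_j(x)\cdot\Psi_j(y)$ by $G_j\Phi_j(x)\cdot G_j\Psi_j(y)$, where $G_j$ has $p_j$ rows and independent $\mathcal N(0,1/p_j)$ entries. Since $\sum_js_jV_j\le2$, the total rank is at most $r/\delta^2+2\Delta+L$.

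\emph{Error.} Give the disjoint union of $X$ and $Y$ the weights $(a/2,b/2)$. Apply Lemma~\ref{lem:sketch} to the functions equal to $\Phi_j$ on $X$ and to $\pm\Psi_j$ on $Y$. With probability at least $0.99$, its conclusion holds for all $j$ and both signs. On that event, take any coupling with factors~\eqref{eq:factors}, and set
\[
z_{jk}^\pm=\frac1{2\sqrt{g_k}}\Big(\int f_k\Phi_j\pm\int h_k\Psi_j\Big).
\]
By polarization, level $j$ contributes $\sum_k(|z_{jk}^+|^2-|z_{jk}^-|^2)$ to the true cost. Its contribution to the surrogate cost is the same expression in the vectors $G_jz_{jk}^\pm$. The functions $(f_k,h_k)$ on the disjoint union sum to $1$, so the lemma gives, for each sign,
\[
\sum_k\big(|G_jz_{jk}^\pm|-|z_{jk}^\pm|\big)^2\le\frac{2KV_j\log r}{p_j}\le\frac\xi{s_j},\qquad\xi\eqdef\frac{2K\log r}\Delta .
\]
Moreover,
\[
\sum_k|z_{jk}^\pm|^2\le s_jt_j,\qquad
t_j\eqdef\sum_k\frac1{2g_k}\sum_{i\in I_j}\Big[\Big(\int f_k\phi_i\Big)^2+\Big(\int h_k\psi_i\Big)^2\Big],
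\]
and Bessel's inequality gives $\sum_jt_j\le r$. Using $|u^2-v^2|\le(u-v)^2+2|u-v||v|$ and Cauchy--Schwarz, the total error of the levels is at most
\[
\sum_j2\Big(\frac\xi{s_j}+2\sqrt{\xi t_j}\Big)\le\frac{2\xi r}\delta+4\sqrt{\xi Lr}.
\]
This is at most $\delta$ when $\xi=\delta^2/(64Lr)$, which corresponds to $\Delta=O(r\log^2r/\delta^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:metric}}

\begin{proof}
We select centers, approximate the residual by sampling, and compress the result. The first two steps use the sampling arguments of~\cite{adk} and~\cite{fkv}, which we give in the form needed here.

\emph{Centers.} Start with any one point in $S$. Repeatedly add a point drawn with probability proportional to its weight times $\rho$, stopping if $\mathrm{cost}(S)=0$. For the analysis, cluster the points by their nearest center in the set $S^*$ of Lemma~\ref{lem:metric}. Consider a cluster of weight $w$, with mean distance $\tau$ to its center, and let $u$ be the distance from that center to $S$. Call the cluster \emph{covered} if $u\le3\tau$.

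Covered clusters contribute at most $4\,\mathrm{cost}(S^*)$ to $\mathrm{cost}(S)$. An uncovered cluster contributes at most $\frac43wu$. Its points within $2\tau$ of the center contribute at least $\frac16wu$, and drawing one of them covers it. So as long as $\mathrm{cost}(S)>8\,\mathrm{cost}(S^*)$, each draw covers a new cluster with probability at least $1/16$. This phase lasts at most $16r$ draws in expectation. After $1600r$ draws, $\mathrm{cost}(S)\le24\LOT_r(C)$ with probability at least $0.99$.

\emph{Sampling the residual.} Let $\zeta=2(\int_X\rho\int_Y\rho)^{1/2}\le\mathrm{cost}(S)$. If $\zeta=0$, then $C=C^S$ and we are done. Otherwise let $M=(C-C^S)/\zeta$. By Lemma~\ref{lem:metric}, its rows satisfy $\|M_x\|_2^2\le v(x)\eqdef\rho(x)/\int_X\rho$.

Draw $t$ independent rows from $a\odot v$. The average of $M_x\otimes M_x/v(x)$ over the sample is an unbiased estimate of $M^*M$, with mean squared Hilbert--Schmidt error at most $1/t$. This estimate vanishes on the orthogonal complement of the sampled rows. If $\mathsf P$ is the projection on their span, it follows that $\|M-M\mathsf P\|_{\op}^4\le100/t$ with probability at least $0.99$.

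Let $\psi=(\psi_1,\dots,\psi_{t'})$, with $t'\le t$, be an orthonormal basis of this span. Then $M\mathsf P(x,y)=U(x)\cdot\psi(y)$, where $U(x)=\int M_x\psi$. Draw $t^2$ independent columns from $b\odot|\psi|^2/t'$. Let $\widehat U(x)$ be the sample average of $t'M(x,y)\psi(y)/|\psi(y)|^2$, and put $M'(x,y)=\widehat U(x)\cdot\psi(y)$. (If $t'=0$, put $M'=0$.) The estimate is unbiased, and $\E|\widehat U(x)-U(x)|^2\le\|M_x\|_2^2/t$. Hence $\|M'-M\mathsf P\|_2^2\le100/t$ with probability at least $0.99$. For $t=\lceil K(r/\delta)^4\rceil$ we obtain $\|M-M'\|_{\op}\le\delta/r$ and $\|M'\|_2\le2$.

\emph{Compression.} The matrix $M'$ is given by factors of width at most $t$. Its SVD and the construction of Sec.~\ref{sec:upper} therefore take $(n+m)\,\mathrm{poly}(t)$ operations. They yield $M''$ of rank $O(r\log^2r/\delta^2)$ such that $\|M'-M''\|_{(r)}\le2\delta$ with probability at least $0.99$. Return the factors of $C^S+\zeta M''$. With probability at least $0.96$, the error is at most $3\delta\zeta\le72\,\delta\,\LOT_r(C)$. Replace $\delta$ by $\delta/72$.
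\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
We treat the two instances together, with the following parameters:
\[
\begin{array}{llll}
\text{(i)}& L=\lfloor\tfrac1{12}\log_2r\rfloor,&\Lambda=1,&\eta=\delta/\sqrt L;\\[3pt]
\text{(ii)}& L=\lfloor\log r/(8\log\log r)\rfloor,\quad&\Lambda=L,\quad&\eta=3\delta .
\end{array}
\]
Let $q$ be the largest power of two with $Lq<r$. Let $\Gamma$ be the power of four with $8\Lambda\le\sqrt\Gamma<16\Lambda$. Let $n_1$ be the least power of four that is at least $r^{5/4}/\delta^2$, and take $|X_j|=n_j=\Gamma^{j-1}n_1$. For $r\ge r_0$ we have $\Gamma^L\le\sqrt r$, so $n_L\le r^{7/4}/\delta^2$. Finally put
\[
d_0\eqdef\frac{q\Lambda\log q}{\eta^2}.
\]
In both cases $d_0$ is of order $r\log r/\delta^2$, and $q\Lambda\log q\le d_0\le n_1$.

In case (i), $\|C\|_2=1/\sqrt L$. In case (ii), $C\le3$. So in either case, a surrogate $\widetilde C$ as in the statement satisfies $\|C-\widetilde C\|_{(r)}\le\eta$. Let $d$ be its rank. It suffices to prove that $d+2\ge Ld_0/K$.

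\emph{Step 1: centering.} Let $D$ be the centered matrix obtained from $C-\widetilde C$ by subtracting a matrix of the form $u(x)+v(y)$. Every coupling $P$ satisfies $\langle D,P\rangle=\langle C-\widetilde C,P-ab^T\rangle$, so $\|D\|_{(r)}\le2\eta$. By Lemma~\ref{lem:test},
\begin{equation}\label{eq:global}
(D,T)\le24\eta\qquad\text{for every $Lq$-test $T$ on $X\times Y$.}
\end{equation}
Let $C^0=C$ in case (i) and $C^0=C-2$ in case (ii). Then $B\eqdef C^0-D$ has rank at most $d+2$.

For a matrix $M$ on $X\times Y$, define blocks $M_{jk}$ on $X_j\times X_k$ as follows. In case (i), restrict $M$. In case (ii), restrict to $x\in X_j$ and average over all coordinates of $y$ except $y_k$. Blocks carry uniform probability weights. The block matrix $(B_{jk})$ is $B$ multiplied on the right by a fixed matrix, so its rank is at most $d+2$. Also $C^0_{jj}=H_j$, and $\|C^0_{jk}\|_2\le1$ for all $j,k$.

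\emph{Step 2: testing $L$ blocks at once.} Let $w_{jk}=N(D_{jk})+N_\Lambda(D_{jk})$. We claim that, for every permutation $\tau$ of $\{1,\dots,L\}$,
\begin{equation}\label{eq:glue}
\sum_jw_{j\tau(j)}\le72L\eta .
\end{equation}
Take a $q$-test $T_j$ for each block $(j,k)$ with $k=\tau(j)$. Extend its row factors by zero. In case (i), extend its column factors by zero too. In case (ii), replace each column factor $h$ by $y\mapsto h(y_k)/L$. In both cases we get an $Lq$-test with value $\frac1L\sum_j(D_{j\tau(j)},T_j)$. By~\eqref{eq:global}, $\sum_jN(D_{j\tau(j)})\le24L\eta$. This proves~\eqref{eq:glue} in case (i), since $N_1\le N$.

In case (ii) we must also bound $N_L$. Take independent $L$-thin tests $T_j$. Let $U_k\subset X_k$ be the union of the supports of the column factors of $T_{\tau^{-1}(k)}$, and put
\[
\chi_k(z)=\one\{z\notin U_k\}\,\frac{1-1/(2L)}{\Prob(z\notin U_k)}\in[0,1],\qquad\text{so that}\quad\E\chi_k(z)=1-\frac1{2L}.
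\]
Replace each column factor $h$ on $X_k$ by $y\mapsto h(y_k)\prod_{l\ne k}\chi_l(y_l)$. Its mean absolute value is at most $1/(Lq)$. At any $y$, at most one index $k$ has nonzero factors. With the row factors extended by zero, we therefore have an $Lq$-test. By independence, its expected value is
\[
\Big(1-\frac1{2L}\Big)^{L-1}\sum_j\E(D_{j\tau(j)},T_j).
\]
The prefactor is at least $\frac12$. By~\eqref{eq:global}, $\sum_jN_L(D_{j\tau(j)})\le48L\eta$, which proves~\eqref{eq:glue}.

\emph{Step 3: removing bad rows and columns.} Apply Lemma~\ref{lem:plant} to $D_{jk}$ with parameter $\Lambda$, and to $D_{jk}^T$ with parameter $1$. Adding the resulting functions gives $\alpha_{jk}\geq0$ on $X_j$ and $\beta_{jk}\geq0$ on $X_k$, with $\int\alpha_{jk}+\int\beta_{jk}\le Kw_{jk}$. On any rectangle $R\times S$ where both are at most $t$,
\begin{equation}\label{eq:rect}
\|D_{jk}\one_{R\times S}\|_2^2\le4t^2\,\frac{\min(n_k,\Lambda n_j)}{q\Lambda\log q}.
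\end{equation}
Set $\alpha_j=\sum_k2^{-|j-k|}\alpha_{jk}$ and $\beta_k=\sum_j2^{-|j-k|}\beta_{jk}$. Applying~\eqref{eq:glue} to cyclic shifts gives an absolute constant $K_1$ such that
\[
\sum_j\Big(\int\alpha_j+\int\beta_j+w_{jj}\Big)\le K_1L\eta .
\]
Let $J$ be the set of indices whose summand is at most $2K_1\eta$, so that $|J|\ge L/2$. For $j\in J$, each of the sets $R_j=\{\alpha_j\le4K_1\eta\}$ and $S_j=\{\beta_j\le4K_1\eta\}$ contains at least half of $X_j$.

For $j,k\in J$, let $B'_{jk}=B_{jk}\one_{R_j\times S_k}$. Use~\eqref{eq:rect} with $t=2^{|j-k|}\cdot4K_1\eta$. Since $\|C^0_{jk}\|_2\le1$ and $d_0\le n_1$, we obtain
\begin{equation}\label{eq:frob}
\|B'_{jk}\|_2^2\le K\,4^{|j-k|}\,\frac{\min(n_k,\Lambda n_j)}{d_0}.
\end{equation}

\emph{Step 4: the diagonal blocks.} Let $\kappa_j=\max(1,\sqrt{n_j}/q)$. By Lemma~\ref{lem:had}, $H_j\one_{R_j\times S_j}/\kappa_j$ is a convex combination of $q$-tests. For $j\in J$ it follows that
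\begin{equation}\label{eq:trace}
(B'_{jj},H_j)\ge\frac14-\kappa_jN(D_{jj})\ge\frac14-2K_1\eta\kappa_j\ge\frac18 .
\end{equation}
The last inequality holds for $\delta\le\delta_0$ and $r\ge r_0$, because $\eta\kappa_j\le3\max(\delta,r^{7/8}/q)$ and $q\geq r/(2L)$.

\emph{Step 5: the rank.} We conclude with the inequality $(\tr Z)^2\le\rk(Z)\|Z\|_F^2$, where $\|\cdot\|_F$ is the unweighted Frobenius norm; see~\cite{alon} for this method. The matrix $O_j=H_j/\sqrt{n_j}$ is orthogonal. Define a square block matrix $Z$ by
\[
Z_{jk}=(n_jn_k)^{-3/4}\,O_j^TB'_{jk},\qquad j,k\in J .
\]
It is obtained from a submatrix of $(B_{jk})$ by multiplying on each side by a block diagonal matrix. Hence $\rk Z\le d+2$. By~\eqref{eq:trace},
\[
\tr Z=\sum_{j\in J}(B'_{jj},H_j)\ge L/16 .
\]
Next, $\|Z_{jk}\|_F^2=\|B'_{jk}\|_2^2/\sqrt{n_jn_k}$. By~\eqref{eq:frob}, this is at most $K/d_0$ when $j=k$. When $j\neq k$, it is at most
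\[
\frac K{d_0}\,4^{|j-k|}\,\Lambda\,\Gamma^{-|j-k|/2}\le\frac K{d_0}\,2^{-|j-k|},
\]
since $\sqrt\Gamma\ge8\Lambda$. Thus $\|Z\|_F^2\le3KL/d_0$, and
\[
d+2\ge\frac{(L/16)^2}{3KL/d_0}=\frac{Ld_0}{768K}.
\]
Substituting the two values of $L$ proves (i) and (ii).
\end{proof}

\end{document}
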